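# Domain-wall measurements learn weakly linked XXZ chains beyond shot noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian learning is simplest when each shot consists of a preparation, an uninterrupted evolution and a readout. For general lattice models, such experiments need of order $\epsilon^{-2}$ shots to reach relative error $\epsilon$. Here we show that symmetry can remove this barrier in a connected chain of non-commuting interactions. We consider easy-axis XXZ rings close to a known arrangement of generic cells, joined by weak but non-zero exchange couplings. Every coupling is unknown within an interval of fixed width, and the ring has at least of order $\log(1/\epsilon)$ spins. Product states and single-site measurements learn all the couplings with $O(1/\epsilon)$ shots. Adaptively chosen initial states, entangled over $O(\log(1/\epsilon))$ neighboring spins, need only $O(\log^2(1/\epsilon))$ shots and reach the Heisenberg limit up to the same factor. Neither count depends on the system size. We also show that the $\epsilon^{-2}$ cost returns if a term that breaks an anti-unitary symmetry is allowed, and on other XXZ families arbitrarily close to ours.

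**Introduction.** A quantum device can be characterized by preparing product states, letting them evolve, and reading out every spin [1]. Zubida, Yitzhaki, Lindner and Bairey [2] analyzed these experiments at short times. They found that the number of shots $N$ needed for a given relative error does not grow with the system size. Their error falls as $N^{-1/4}$ for generic short-ranged Hamiltonians. For XXZ chains they obtained $N^{-1/3}$ and traced the gain to symmetry. We ask how much symmetry can ultimately give.

Better processing of short-time data reaches the shot-noise rate $N^{-1/2}$, up to logarithms, without any symmetry [3–5]. Faster rates have relied on control during the evolution, through interleaved gates or added fields [6–10]. Without control, Dutkiewicz, O'Brien and Schuster [7] proved that a total evolution time of order $\epsilon^{-2}$ is necessary in two situations: when some change of the parameters preserves the spectrum, and when extensively many parameters are probed in thermalizing states. Refs. [5,11] give further lower bounds of this form. The quadratic growth of information studied in Ref. [12] concerns a short-time window. Ordinary spectroscopy does beat shot noise for commuting terms, and it can do so for uncoupled clusters. We know of no earlier control-free protocol that beats it, at a size-independent cost, for all the couplings of a connected non-commuting chain.

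Here we construct such protocols for open sets of XXZ chains with regularly occurring weak links. Conservation of magnetization pins a domain wall to the place where it is prepared. The wall then has discrete energy levels, which we measure with long evolution times and invert to obtain the couplings. With the preparations and measurements of Ref. [2], the error falls as $N^{-1}$. With locally entangled initial states, it falls as $e^{-\Omega(\sqrt N)}$.

Several ingredients have precedents. Isolated domain-wall levels of uniform XXZ chains were studied in Refs. [13,14], and the recovery of Hamiltonians from spectral data in Refs. [15,16]. The closest protocol is that of Shin, Lee, Marvian and Tong [10]. It also measures local transition frequencies in parallel and inverts a well-conditioned local map. It covers all geometrically local Hamiltonians, but it applies control fields whose strength grows with the required precision. We treat a narrower family and leave the Hamiltonian untouched.

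**Problem setting.** On a ring of $n$ spins, let bond $e$ join sites $e$ and $e+1$, and write

$$
H(\theta)=\sum_e (c_eD_e+a_eF_e),\qquad D_e=\frac{1-Z_eZ_{e+1}}2,\qquad F_e=\frac{X_eX_{e+1}+Y_eY_{e+1}}2. \tag{1}
$$

The projector $D_e$ detects a domain wall, and $F_e$ exchanges two opposite spins. Up to a constant and the normalization of the couplings, this is the XXZ family of Ref. [2]. As there, we measure the error in $\theta=(c_e,a_e)_e$ by

$$
\Delta=\|\hat\theta-\theta\|_2/\|\theta\|_2 .
$$

A protocol *learns a set of Hamiltonians to accuracy $\epsilon$* if $\mathbb E\Delta^2\le\epsilon^2$ for each member. A shot consists of a preparation, one application of $e^{-iHt}$, and a measurement, all noiseless. Only classical information passes between shots. We denote the sum of the evolution times by $T_{\rm tot}$.

Our chains are built from *cells* of consecutive spins, and we call the bond between two cells a *junction*. Fix a finite list of cell types, each with a length $p\ge7$. A type specifies the couplings on its $p-1$ inner bonds, subject to the easy-axis condition $|a_e|<c_e$. Together, the couplings of all types range over an open convex set $\mathcal P$.

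A *reference chain* $\theta^0$ is a ring of such cells in which any three consecutive cells have distinct types, and $(c_e,a_e)=(1,0)$ on the junctions. It need not be periodic. The reference is known, and the true Hamiltonian is an arbitrary point of the $2n$-dimensional cube

$$
\mathcal B_\delta=\{\theta:\ a_e\in[\delta,3\delta]\text{ on junctions, every other coupling within }\delta\text{ of }\theta^0\}. \tag{2}
$$

The width $\delta$ stays fixed as $n\to\infty$ and $\epsilon\to0$.

**Theorem 1.** *For almost every point of $\mathcal P$ and every sufficiently small $\delta>0$, there is a constant $C$ with the following property. Let $0<\epsilon\le1/2$, and take any reference chain with $n\ge C\log(1/\epsilon)$. Then each of the following protocols learns $\mathcal B_\delta$ to accuracy $\epsilon$, using single-site Pauli measurements.*

*(a) A non-adaptive protocol that prepares products of Pauli eigenstates, with*
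$$N\le C/\epsilon,\qquad T_{\rm tot}\le Cn/\epsilon .$$

*(b) An adaptive protocol whose initial states factorize over intervals of at most $C\log(1/\epsilon)$ spins, with*
$$N\le C\log^2(1/\epsilon),\qquad T_{\rm tot}\le C\epsilon^{-1}\log^2(1/\epsilon).$$

*Both use $n\,\mathrm{poly}(1/\epsilon)$ classical arithmetic operations.*

**Algorithm.** To probe cell $j$, we polarize the spins on its left up and those on its right down. At the reference the surroundings are frozen, and the cell has finitely many eigenstates. We select some of them, $\phi_{j\alpha}$, with $\phi_{j0}$ the fully down state. For the true Hamiltonian they become domain-wall states $\psi_{j\alpha}$ with exponentially decaying tails. We compute these states and their energies $E_{j\alpha}$ in a window of $O(\log(1/\epsilon))$ cells.

We prepare an approximation to $(\psi_{j0}+\psi_{j\alpha})/\sqrt2$ and close the down domain with a second wall. After evolving, we estimate

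$$
O=2|\phi_{j\alpha}\rangle\langle\phi_{j0}|,\qquad \langle O(t)\rangle\approx e^{i\omega_{j\alpha}t},\qquad \omega_{j\alpha}=E_{j\alpha}-E_{j0}. \tag{3}
$$

The operator $O$ acts only on cell $j$, so random Pauli measurements estimate it with constant overhead. Phase estimation then gives the frequencies, and a fixed-point iteration gives the couplings.

Four questions decide whether this works:

1. Why do the levels stay sharp when the cells are coupled?
2. Do the frequencies determine every coupling?
3. How many cells can be probed in one shot?
4. When is a gain over shot noise impossible?

**Symmetry keeps the levels sharp.** Weak junctions alone do not confine excitations. In a periodic chain with non-zero exchange couplings, a flipped spin in a polarized background spreads through the ring, at a rate that does not decrease with $\epsilon$. A domain wall behaves differently because translating it changes the magnetization. Its translated copies lie in other symmetry sectors and cannot mix with it.

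An excited wall could still decay by emitting flipped spins. At the reference, however, each wall costs a positive energy and there are finitely many cell types. Only finitely many energies therefore compete with a given level. In Appendix A we show that generic couplings avoid all these resonances. The resulting gap is independent of the system size. It survives throughout $\mathcal B_\delta$ because the perturbation acts only where there are walls (Appendix B).

**Estimating the reconstruction error.** The levels of one cell depend to first order on its inner couplings and on the Ising couplings of its two junctions. They depend to second order on the two junction exchange couplings. Appendix A shows that the frequencies generically resolve all $2p+2$ of these parameters. Distant couplings have an exponentially small influence. Consequently, the error in a coupling is controlled by the errors in nearby frequencies, with no factor that grows with $n$.

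**System size scaling.** Phase estimation tolerates a small constant error in Eq. (3), and evolution times up to $T$ give precision $O(1/T)$ [17]. We therefore take $T\sim1/\epsilon$. The shot count is then set by the spacing between simultaneous probes.

A product state differs from the exact wall state, and the difference can radiate and disturb other probes. We keep the probes outside each other's light cones, at a spacing $O(T)$. Covering all cells then takes $O(T)$ shots, which gives Theorem 1(a).

An earlier estimate of the couplings lets us prepare the wall states more accurately. A light cone contains $O(T)$ probes, so an error well below $T^{-1/2}$ per probe suffices. This is much coarser than the precision $1/T$ that the experiment returns. We can thus improve the estimate in rounds while spacing the probes by only $O(\log T)$ sites, which gives Theorem 1(b). Appendix C proves both statements.

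**Limits of the improvement.** Theorem 1(b) is nearly optimal in time, and its shot count can be improved at most quadratically. The restriction on the family also matters.

**Theorem 2.** *The following bounds hold for adaptive protocols with arbitrary initial states, ancillas, evolution times and measurements, for small $\epsilon$, with $C$ independent of $n$ and $\epsilon$.*

*(a) Learning $\mathcal B_\delta$ requires $T_{\rm tot}\ge1/(C\epsilon)$. If each shot returns $n$ bits, it also requires $N\ge2\log_2(1/\epsilon)-C$.*

*(b) Enlarge $\mathcal B_\delta$ by terms $b_e(X_eY_{e+1}-Y_eX_{e+1})/2$, with coefficients $|b_e|\le\delta$ that must also be learned. Then $N\ge1/(C\epsilon^2)$.*

*(c) Take an XXZ chain with bounded couplings and $c_e\ge2\delta$. Suppose it is divided into cells of bounded length, each containing five consecutive bonds with $a_e=0$. Learning the cube of side $2\delta$ centered at this chain requires $N\ge1/(C\epsilon^2)$.*

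Parts (b) and (c) apply the isospectral mechanism of Ref. [7] to the error $\Delta$. The term added in (b) conserves magnetization but is odd under complex conjugation. Thus the anti-unitary symmetry used in Ref. [2] is essential here too. Part (c) shows that Theorem 1 cannot extend to all XXZ chains. In fact, both behaviors occur near every easy-axis chain.

**Corollary 3.** *Fix $\eta>0$ and a compact set $\mathcal C\subset\{(c,a):|a|<c\}$. Every sufficiently long ring whose bond couplings lie in $\mathcal C$ has two cubes of XXZ Hamiltonians within relative distance $\eta$ of it. The conclusions of Theorem 1 hold on the first, while the second requires $\Omega(\epsilon^{-2})$ shots. The widths and all constants depend only on $\mathcal C$ and $\eta$.*

Both results are proved in Appendix D.

**Conclusions.** On the weakly linked chains of Eq. (2), the exponent $1/3$ of Ref. [2] improves to $1$ with the same preparations and measurements. With locally entangled preparations, the shot count becomes polylogarithmic and the total time nearly Heisenberg limited. There is no conflict with Ref. [7], since the measured levels determine all the parameters and the probe states are not thermal.

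These gains are asymptotic. The cubes may be narrow, the constants grow rapidly with the cell length, and coherence is needed up to times of order $1/\epsilon$. Our upper bounds do not cover the uniform chain or the Gaussian ensemble simulated in Ref. [2]. We also do not know whether $O(1/\epsilon)$ is the best size-independent shot count for product states.

## Appendix A: Sharp levels of the reference chain

Constants denoted by $C$ may change from line to line. They depend on the cell types, but never on $n$, $\epsilon$, the window size or the arrangement of the cells. Until $\delta$ is fixed in Appendix C.2, they do not depend on $\delta$ either.

### A.1 Windows, sectors and blocks

The *window* of radius $\ell\ge1$ around cell $j$ consists of the cells $j-\ell,\dots,j+\ell$. We freeze the spin to its left up and the spin to its right down. The window Hamiltonian contains all terms inside the window, together with the Ising terms on the two edge junctions. In Appendices A and B, $H$ denotes this matrix and $H^0$ its value at the reference. The wall number $W=\sum_eD_e$, which includes the edges, is odd. In particular $W\ge1$.

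A *sector* fixes the number of up spins in the window. The matrix $H^0$ also conserves this number in each cell, which splits each sector into *blocks*. In a *home block*, all cells to the left of $j$ are up and all cells to its right are down. A *level* is an eigenpair $(E,\phi)$ of a home block, with $\phi$ real and normalized. We also write $\phi$ for its factor on cell $j$. Level $0$ has cell $j$ fully down.

Number the sites of cell $j$ by $1,\dots,p$, so that its junctions are the bonds $0$ and $p$. Conjugation by $\prod Z$ over the window spins on one side of a junction $e$ reverses $a_e$ and changes nothing else. An eigenvalue that is simple in its sector is therefore analytic, near the reference, in $z_e=a_e^2$. Let $\xi$ denote $\theta$ with each junction coupling $a_e$ replaced by $z_e$. At the reference, perturbation theory gives

$$
\frac{\partial E}{\partial c_e}=\langle\phi|D_e|\phi\rangle,\qquad
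\frac{\partial E}{\partial a_e}=\langle\phi|F_e|\phi\rangle,\qquad
\frac{\partial E}{\partial z_e}=\langle\phi|F_e(E-H^0)^{-1}F_e|\phi\rangle. \tag{A1}
$$

These derivatives vanish unless $0\le e\le p$. In the last one, the inverse is taken in the block containing $F_e\phi$, which differs from the home block only in cell $j$ and one neighbor. Hence Eq. (A1) depends only on the types of the cells $j-1,j,j+1$, and not on $\ell$.

**Lemma A.1.** *For almost every point of $\mathcal P$ there is $g>0$ such that, for each ordered triple of distinct types, the middle cell has a list of levels that includes level $0$ and satisfies:*

1. *For every $\ell$ and every arrangement of the other cells, each listed energy is simple in its sector and at distance at least $g$ from the rest of that sector's spectrum.*
2. *The Jacobian of the frequencies $\omega_\alpha=E_\alpha-E_0$ with respect to $(c_0,\dots,c_p,a_1,\dots,a_{p-1},z_0,z_p)$ is injective at the reference.*

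### A.2 Proof of Lemma A.1

There are finitely many triples, so we may fix one. We verify both properties at one point of $\mathcal P$ and then continue analytically.

**Only finitely many energies compete.** Since $\pm F_e\le D_e$, we have

$$
H^0\ge\kappa W,\qquad \kappa=\min_e(c_e-|a_e|)>0, \tag{A2}
$$

where the minimum covers all types and the junctions. Call a cell *mixed* in a given block if it is not fully polarized. A *defect* is a mixed cell, or a junction between oppositely polarized cells or frozen spins. On a block with $k$ defects, $W\ge k$.

The matrix of a block is a tensor sum of one matrix for each maximal run of mixed cells, plus the number of junction defects. Over all windows and arrangements, only finitely many such matrices have at most $k$ defects. By Eq. (A2), only finitely many have an eigenvalue below any given bound, and this holds locally uniformly on $\mathcal P$.

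Property 1 therefore holds for some $g$ as soon as each listed energy is simple in its home block and is not an eigenvalue of any other block in its sector. It also follows that the points admitting a list with both properties form an open set.

**One point has isolated levels.** Write $c_e=1+\gamma x_e$ and $a_e=\gamma y_e$, so that

$$
H=W+\gamma V,\qquad V=\sum_e(x_eD_e+y_eF_e).
$$

Choose $x=0$. Set $y=1$ on all inner bonds of the middle type, $y=3$ on the first inner bond of the right type, and $y=0$ on every other bond of every type. For small $\gamma>0$ this is a point of $\mathcal P$. Blocks with at least four defects have energies above $7/2$. The remaining blocks give finitely many matrices. Their eigenvalues are $q+\gamma\lambda+O(\gamma^2)$, where $\lambda$ is an eigenvalue of $P_qVP_q$ and $P_q$ projects onto $W=q$.

Label a sector by the position $m$ of the wall in its unique one-wall configuration. For $0\le m\le p$, this configuration lies in a home block and gives the sector's only eigenvalue near $1$. We put these $p+1$ levels on the list. The case $m=0$ is level $0$.

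Now let $1\le m\le p-1$. Three walls at $e_1<e_2<e_3$ belong to sector $m$ when $e_1-e_2+e_3=m$. The operator $F_e$ requires a wall at $e$ and toggles the walls at $e\pm1$. It preserves $W$ exactly when one of these two bonds carries a wall and the other does not. Thus $P_3VP_3$ annihilates configurations without adjacent walls. The other configurations are labeled by their middle wall $r$:

$$
(r-1,\,r,\,m+1)\quad\text{for }r\le m,\qquad (m-1,\,r,\,r+1)\quad\text{for }r\ge m.
$$

On them, $P_3VP_3$ is the hopping matrix of a path. The amplitude between $r$ and $r+1$ is

$$
h_r^{(m)}=\begin{cases}y_r,& r<m,\\ y_{r+1},& r\ge m.\end{cases} \tag{A3}
$$

This describes a flipped spin that crosses the wall and shifts it by two sites, as in Ref. [18]. Note that bond $m$ is missing from the sequence of amplitudes.

The junctions cut the path into pieces. The piece $r=1,\dots,p-1$ lies in the home block and has eigenpairs

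$$
\lambda_k=2\cos\frac{\pi k}{p},\qquad f_k(r)=\sqrt{\frac2p}\,\sin\frac{\pi kr}{p}.
$$

Every other piece is the one-particle hopping matrix of a complete cell. Its eigenvalues are among $0$, $\pm3$ and $2\cos(\pi k'/(p+1))$ with $1\le k'\le p$. Since $p\ge7$ and $p$ is coprime to $p+1$, none of these equals $\lambda_k$ for $k\in\{1,2,3,p-1\}$. We add the corresponding four levels to the list for each $m$. Property 1 then holds for all small $\gamma>0$.

**These levels resolve all the parameters.** Take $\ell=1$, and write $P=P_q$ and $Q=1-P$. By the Schur complement, the equation for an eigenvalue $E=q+\gamma\lambda$ is

$$
\det\!\Big[PVP-\lambda-\gamma PVQ\,\big(W-q+\gamma(QVQ-\lambda)\big)^{-1}QVP\Big]=0,
$$

where the inverse acts on the range of $Q$. This equation is analytic near $\gamma=0$, and our roots are simple there. So $\lambda$ is jointly analytic in $(\gamma,x,y)$. It is also even in $y_0$ and $y_p$. It suffices to prove injectivity at $\gamma=0$, in the rescaled variables $x_0,\dots,x_p,y_1,\dots,y_{p-1},y_0^2,y_p^2$.

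A variation in the kernel shifts every listed $\lambda$ by the same amount $\chi$. The one-wall levels have $\lambda=x_m$, so $dx_m=\chi$ for $0\le m\le p$. These changes shift each three-wall level by $3\chi$. Put $u_L=d(y_0^2)$ and $u_R=d(y_p^2)$. Perturbation theory for the path gives

$$
2\sum_{r=1}^{p-2}f_k(r)f_k(r+1)\,dh_r^{(m)}
+\frac{4-\lambda_k^2}{2p}\left(\frac{u_L}{\lambda_k}+\frac{\lambda_ku_R}{\lambda_k^2-9}\right)=-2\chi. \tag{A4}
$$

Here we used $f_k(1)^2=f_k(p-1)^2=(4-\lambda_k^2)/(2p)$. The factors $1/\lambda$ and $\lambda/(\lambda^2-9)$ are the end-site resolvents of the two neighboring pieces.

The left side of Eq. (A4) changes sign between $k=1$ and $k=p-1$. Hence $\chi=0$. Next, subtract the equations for $m$ and $m+1$ at $k=1$. By Eq. (A3), this leaves

$$
f_1(m)f_1(m+1)\,(dy_{m+1}-dy_m)=0,\qquad 1\le m\le p-2.
$$

Since $f_1>0$, all the inner variations $dy_m$ have a common value $\tau$. The first term of Eq. (A4) is then $\tau\lambda_k$, and the equation becomes

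$$
\frac{2p\tau}{4-\lambda_k^2}+\frac{u_L}{\lambda_k^2}+\frac{u_R}{\lambda_k^2-9}=0,\qquad k=1,2,3.
$$

As a rational function of $\lambda^2$, the left side has a numerator of degree at most two and three distinct zeros. It vanishes identically, so $\tau=u_L=u_R=0$. Both properties therefore hold at some small $\gamma>0$. We call this point of $\mathcal P$ the base point.

**Almost every point has both properties.** A line through the base point meets $\mathcal P$ in an interval. By Rellich's theorem, a real-analytic family of Hermitian matrices on an interval has analytic eigenvalues and analytic orthonormal eigenvectors [19]. We use it to continue the listed levels within their home blocks.

Consider the difference between a listed energy and any other eigenvalue branch of its home block. Consider also $\det(H_{\rm block}-E)$ for each of the countably many competing blocks. These functions are analytic and non-zero at the base point. By Eq. (A1), a maximal minor of the Jacobian is meromorphic on the interval, and we choose one that is non-zero at the base point. Thus the two properties fail at only countably many points of each line. The exceptional set is closed in $\mathcal P$, and integration in polar coordinates shows that it has measure zero. ∎

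## Appendix B: Reconstruction from the frequencies

From now on we fix a point of $\mathcal P$ as in Lemma A.1, together with its lists. We write $d(\cdot,\cdot)$ for distance along the ring, and locate each coupling at its bond.

### B.1 Stability and decay of the wall states

**Lemma B.1.** *There are $\rho,\mu>0$ with the following property. For complex $\theta$ with $\|\theta-\theta^0\|_\infty<\rho$, each listed level of cell $j$ continues analytically to an eigenpair $(E,\psi)$ of the window Hamiltonian. The eigenvalue is simple in its sector, $\psi$ is a real unit vector for real $\theta$, and*

$$
\|D_e\psi\|+|\partial E/\partial c_e|+|\partial E/\partial a_e|\le Ce^{-\mu d(e,j)}, \tag{B1}
$$

$$
\|\psi(\theta)-\psi(\theta')\|\le C\max_{i\in\text{window}}|\theta_i-\theta_i'|. \tag{B2}
$$

*Proof.* We use the conjugation method of Combes and Thomas [20]. Work in the sector $m$ of the level, so that $0\le m\le p$. Let the diagonal operator $R$ count the pairs consisting of a down spin and an up spin to its right. Then $F_e=F_e^++F_e^-$, where $F_e^\pm=D_eF_e^\pm D_e$ changes $R$ by $\pm1$. For small $\rho$ and $\mu$, it follows that

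$$
V:=e^{\mu R}H(\theta)e^{-\mu R}-H^0=\sum_eD_ev_eD_e,\qquad \|v_e\|\le C(\rho+\mu).
$$

The Cauchy–Schwarz inequality gives $\|W^{-1/2}VW^{-1/2}\|\le C(\rho+\mu)$. On the circle $|\zeta-E(\theta^0)|=g/2$, Eq. (A2) and Lemma A.1 give

$$
\|W^{1/2}(H^0-\zeta)^{-1}W^{1/2}\|\le\frac1\kappa\max_{x\in\operatorname{spec}H^0}\frac{x}{|x-\zeta|}\le C.
$$

The Neumann series for $(H^0+V-\zeta)^{-1}$ therefore converges on this circle. Since $W\ge1$, the spectral projector $\Pi$ of $H(\theta)$ inside the circle satisfies

$$
\|e^{\mu R}\,\Pi\,e^{-\mu R}-\phi\phi^T\|\le C(\rho+\mu)\le\tfrac12.
$$

The same bound holds with $\mu=0$. Thus $\Pi$ is analytic and has rank one, and it is symmetric because $H(\theta)$ is. Define $\psi=\Pi\phi/\sqrt{\phi^T\Pi\phi}$, so that $\psi^T\psi=1$. On a home block $R\le p^2$, which gives $\|e^{\mu R}\psi\|\le C$.

Every configuration can be reached from the single wall at $m$ by $R$ exchanges. An exchange creates walls only next to an existing wall. A wall at $e$ therefore requires $R\ge|e-m|$, which bounds $\|D_e\psi\|$. The other two bounds in Eq. (B1) follow from $\partial E=\psi^T(\partial H)\psi$ and $F_e=D_eF_eD_e$.

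Finally, $\psi$ is bounded and analytic on the polydisc. Cauchy's estimate along complex lines gives Eq. (B2) after halving $\rho$. ∎

### B.2 A local inverse

For a given $\ell$, let $\omega_{j\alpha}(\theta)$ be the frequencies computed in windows of radius $\ell$.

**Lemma B.2.** *Let $\delta$ be sufficiently small. From any real numbers $\hat\omega_{j\alpha}$ one can construct $\hat\theta\in\mathcal B_\delta$ such that, for every $\theta\in\mathcal B_\delta$ and every coupling $i$,*

$$
|\hat\theta_i-\theta_i|\le\frac C\delta\,\max_{j,\alpha}\;e^{-\mu d(i,j)/2}\,|\hat\omega_{j\alpha}-\omega_{j\alpha}(\theta)|. \tag{B3}
$$

*Proof.* The frequencies are even in each junction coupling $a_e$. They are therefore analytic in $\xi$ on a polydisc of fixed radius around the reference $\xi^0$. By the maximum principle, $\partial_{z_e}E=(2a_e)^{-1}\partial_{a_e}E$ also obeys the bound in Eq. (B1). For $\delta\le1/9$, the cube $\mathcal B_\delta$ becomes a product of intervals within distance $\delta$ of $\xi^0$ in each coordinate. On this set, the Schwarz lemma applied to the entries of $J=\partial\omega/\partial\xi$ gives

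$$
|J_{j\alpha,i}(\xi)-J_{j\alpha,i}(\xi^0)|\le C\delta\,e^{-\mu d(i,j)}. \tag{B4}
$$

Assign each coordinate $i$ to a cell whose $2p+2$ parameters include it. Take row $i$ of a matrix $B$ from a left inverse of that cell's Jacobian in Lemma A.1. At the reference, that cell's frequencies have zero derivative with respect to all other coordinates, so $BJ(\xi^0)=1$. The matrix $B$ has bounded entries and bounded range.

Now define

$$
G(\xi')=\operatorname{clip}\big[\xi'+B(\hat\omega-\omega(\xi'))\big],
$$

where clipping projects each coordinate onto its allowed interval. Fix $i$, and use the norm $\|f\|_{(i)}=\max_k e^{-\mu d(i,k)/2}|f_k|$ for both couplings and frequencies. In these norms $\|B\|\le C$, and Eq. (B4) gives $\|1-BJ(\xi')\|\le C\delta\le1/2$. Clipping does not increase distances, so $G$ is a contraction in each of these norms. Its fixed point $\hat\xi$ satisfies

$$
\|\hat\xi-\xi\|_{(i)}\le\tfrac12\|\hat\xi-\xi\|_{(i)}+C\|\hat\omega-\omega(\xi)\|_{(i)}.
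$$

Converting back through $a_e=\sqrt{z_e}\ge\delta$ costs at most a factor $1/(2\delta)$. ∎

## Appendix C: Measurement protocols

### C.1 Many probes in one shot

Here $H$ is again the Hamiltonian of the ring. A *probe* for $\omega_{j\alpha}$ occupies the windows around $j$ and $j'=j+2\ell+2$, together with the single cell between them. Its *ideal state* is

$$
\frac{\psi_{j0}+\psi_{j\alpha}}{\sqrt2}\otimes|\!\downarrow\cdots\downarrow\rangle\otimes\overline{\psi}_{j'0}, \tag{C1}
$$

where the bar flips all spins. The last factor is the wall that closes the down domain. Spins outside the probes are prepared up. Consecutive probes are separated by at least one cell, as are the two ends of a single probe around the ring.

**Lemma C.1.** *There is a constant $v$ with the following property. Let $\theta\in\mathcal B_\delta$, and prepare each probe $u$ in a pure state at distance $\eta_u$ from its ideal state. For the probe at cell $j$, the operator $O$ of Eq. (3) satisfies*

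$$
\big|\langle O(t)\rangle-e^{i\omega_{j\alpha}t}\big|\le\frac1{40}+C\delta+C(1+t)^2e^{-\mu\ell}+4\Big(\sum_u\eta_u^2\Big)^{1/2}. \tag{C2}
$$

*The sum includes only the probes within distance $v(1+t)$ of cell $j$.*

*Proof.* The Lieb–Robinson bound [21] approximates $O(t)$ to within $Ce^{Ct-r}$ by an operator supported within distance $r$ of the cell. Choose $v$ so that this error is at most $1/80$ at $r=v(1+t)$. Replacing all more distant probes by up spins then changes $\langle O(t)\rangle$ by at most $1/40$. At most $C(1+t)$ probes remain.

Next, replace the remaining probes by their ideal states. The infidelity of the product is at most $\sum_u\eta_u^2$, and $\|O\|=2$. This accounts for the last term of Eq. (C2).

Let $H'$ be $H$ without the exchange terms on the edges of the remaining windows. Under $H'$, the polarized stretches are frozen and each window evolves under its own window Hamiltonian, spin-flipped for the closing walls. Call the evolving state $\Psi(s)$. By Eq. (B1), each removed term satisfies $\|F_e\Psi(s)\|\le\|D_e\Psi(s)\|\le Ce^{-\mu\ell}$ for all $s$. Duhamel's formula gives

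$$
\|e^{-iHt}\Psi(0)-\Psi(t)\|\le Ct(1+t)e^{-\mu\ell}.
$$

Finally, by Eq. (B2), the factor of $\Psi(t)$ on the window around $j$ is within $C\delta$ of

$$
\big(e^{-iE_{j0}t}\phi_{j0}+e^{-iE_{j\alpha}t}\phi_{j\alpha}\big)/\sqrt2,
$$

with the energies evaluated at $\theta$. In this state the expectation of $O$ is exactly $e^{i\omega_{j\alpha}t}$. ∎

### C.2 Sampling with product states

The *bare state* of a probe is obtained by replacing each $\psi$ in Eq. (C1) by the corresponding $\phi$. It has $\eta\le C\delta$. We now fix $\delta$ small enough for Appendix B, and such that:

- the second term of Eq. (C2) is at most $1/40$;
- the last term is at most $1/40$ for a single bare probe;
- $|\omega_{j\alpha}(\theta)-\omega_{j\alpha}(\theta^0)|\le1$ on $\mathcal B_\delta$.

Later constants may depend on $\delta$. For times up to $T\ge2$, we take $\ell=\lceil C\log T\rceil$ so that the third term is also at most $1/40$. The assumption on $n$ in Theorem 1 ensures that a probe fits on the ring.

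A bare probe is a product of $Z$ eigenstates outside cell $j$. Expand its density matrix on that cell as $\sum_sq_s\varrho_s$, over the $6^p$ products of Pauli eigenstates. Expand also $O=\sum_Po_PP$ over the $4^p$ Pauli strings. Draw $s$ and $P$ uniformly and independently for each probe, prepare $\varrho_s$, and measure $P$ site by site after the evolution. Multiplying the outcome by $24^pq_so_P$ gives a bounded unbiased estimator of $\langle O(t)\rangle$.

If the probes are spaced by $C(1+t+\ell)$, the sum in Eq. (C2) contains only the probe being read. We thus obtain complex samples $\zeta_t$ with

$$
|\zeta_t|\le C,\qquad |\mathbb E\zeta_t-e^{i\omega t}|\le\tfrac1{10}. \tag{C3}
$$

Greedy coloring divides the cells into $O(\min\{n,s\})$ groups with spacing at least $s$ within each group. Each cell has a bounded number of frequencies. One sample of every frequency therefore costs $O(\min\{n,t+\ell\})$ shots.

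### C.3 Frequency estimation

We use two standard estimators: robust phase estimation [17], and a Fourier fit at random times.

**Lemma C.2.** *Suppose that $|\omega-\omega^0|\le1$ for a known $\omega^0$, and that independent samples satisfying Eq. (C3) are available for $0\le t\le T$.*

*(i) If $T=2^L$, then $C(L-l+1)$ samples at each time $2^l$, for $0\le l\le L$, give $\mathbb E(\hat\omega-\omega)^2\le C/T^2$.*

*(ii) $M$ samples at independent uniform times in $[0,T]$ give an estimate with $|\hat\omega-\omega|\le2$ always, and $|\hat\omega-\omega|\le4/T$ except with probability $CTe^{-M/C}$.*

*Proof.* (i) By Hoeffding's inequality, the sample mean at stage $l$ is within $1/2$ of $e^{i\omega2^l}$, except with probability $8^{-(L-l+1)}$. Its argument is then accurate to $\pi/6$. Start from $\omega^0$, and at each stage move to the nearest frequency consistent with the measured argument.

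By induction, the error after successful stages $0,\dots,l$ is at most $2^{-l}\pi/6$. Stage $l$ moves the estimate by at most $2^{-l}\pi$. A first failure at stage $l$ therefore leaves a final error $O(2^{-l})$. The mean squared error is at most $C4^{-L}+C\sum_l4^{-l}8^{-(L-l+1)}\le C4^{-L}$.

(ii) Let $S(\nu)$ be the sample mean of $\operatorname{Re}(\zeta_te^{-i\nu t})$. Maximize it over a grid of $O(T)$ points, with spacing at most $1/T$, covering $[\omega^0-1,\omega^0+1]$. The expectation of $S(\nu)$ is within $1/10$ of $\sin x/x$, where $x=(\omega-\nu)T$. Except with probability $CTe^{-M/C}$, all grid values are within $1/10$ of their expectations. The grid point nearest $\omega$ then has $S\ge0.64$, while every point with $|x|\ge4$ has $S\le0.45$. ∎

### C.4 Proof of Theorem 1(a)

Apply Lemma C.2(i) to every frequency, using the samples of Appendix C.2, and reconstruct by Lemma B.2. Bounding the squared maximum in Eq. (B3) by a sum gives

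$$
\mathbb E(\hat\theta_i-\theta_i)^2\le C\sum_{j,\alpha}e^{-\mu d(i,j)}\,T^{-2}\le C/T^2.
$$

This step needs no independence between different frequencies. Since $\|\theta\|_2^2\ge n/C$, a choice $T=O(1/\epsilon)$ gives $\mathbb E\Delta^2\le\epsilon^2$. The costs are

$$
N\le C\sum_{l=0}^L(L-l+1)(2^l+\ell)=O(T),\qquad T_{\rm tot}\le Cn\sum_{l=0}^L(L-l+1)2^l=O(nT). \qquad ∎
$$

### C.5 Proof of Theorem 1(b)

Let $T_*$ be a large constant, chosen below, and assume $T\ge T_*$. Use rounds with maximal times $T_1<\dots<T_f=T$, where

$$
T_{r+1}=T_r^{3/2},\qquad T_*\le T_1<T_*^{3/2}.
$$

Round $r$ uses windows of radius $\ell_r=\lceil C\log T_r\rceil$. It estimates every frequency from $M$ samples by Lemma C.2(ii), and obtains $\hat\theta^{(r)}$ from Lemma B.2. The first round uses the product-state samples of Appendix C.2. Round $r+1$ prepares the states in Eq. (C1) computed from $\hat\theta^{(r)}$, at spacing $O(\ell_{r+1})$. It estimates $O$ by random Pauli measurements as before.

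Call a coupling *accurate in round $r$* if its error is at most $K/T_r$, where $K$ is four times the prefactor in Eq. (B3). All frequency errors are at most $2$. Hence a coupling is accurate whenever the frequencies within distance $(2/\mu)\log T_r$ of it have errors at most $4/T_r$.

Let $\pi_r$ be the largest probability that a given coupling is inaccurate in round $r$. Put $\pi_0=0$ and $\beta=CTe^{-M/C}$. Condition on the rounds up to $r$, and suppose that all couplings within distance $CT_{r+1}$ of coupling $i$ were accurate. By Eq. (B2), each frequency relevant to $i$ in round $r+1$ has

$$
\sum_u\eta_u^2\le CT_{r+1}K^2T_r^{-2}\le CK^2T_*^{-1/2}.
$$

For large $T_*$, the last term of Eq. (C2) is at most $1/40$, so Eq. (C3) holds. Each of these frequency estimates then fails with conditional probability at most $\beta$. In the first round, Eq. (C3) holds unconditionally. A union bound gives

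$$
\pi_{r+1}\le CT_{r+1}(\pi_r+\beta),\qquad r\ge0.
$$

The constant is independent of $T_*$, and we may take it to be at least $1$. Choose $T_*\ge2C$. Since $\prod_rT_r\le T^3$,

$$
\pi_f+\beta\le\beta\prod_{r=1}^f2CT_r\le\beta T^6.
$$

A choice $M=O(\log T)$ gives $\pi_f\le T^{-2}$. The estimates lie in a bounded cube, so each coupling has mean squared error $O(T^{-2})$. Again $T=O(1/\epsilon)$ suffices. Since $\sum_r\log T_r\le3\log T$, the costs are

$$
N\le CM\sum_r\ell_r=O(\log^2T),\qquad T_{\rm tot}\le NT.
$$

The initial states factorize over windows of $O(\log T)$ spins and single spins. ∎

### C.6 Computation and state preparation

In both protocols the window matrices have dimension $2^{O(\ell)}=\mathrm{poly}(1/\epsilon)$. The iteration in Lemma B.2 halves its error at each step, so $O(\log(1/\epsilon))$ steps suffice. This gives the computational bound in Theorem 1.

The entangled states can also be taken sparse. Since $\|e^{\mu R}\psi\|\le C$, discarding the configurations with $R>C\log T$ changes each state by $O(1/T)$. This only changes a constant in the bound on $\sum_u\eta_u^2$. Within a sector, a configuration is specified by a partition of $R$, which lists the number of down spins to the left of each up spin. There are $e^{O(\sqrt R)}$ such partitions. Each window state therefore needs only $\epsilon^{-o(1)}$ non-zero amplitudes.

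## Appendix D: Lower bounds and nearby families

### D.1 Proof of Theorem 2

We use Assouad's method [22]. Consider a family of Hamiltonians indexed by one sign per cell. Suppose that each sign selects one of two values of its own coupling, and that these values differ by at least $s/C$. Call two members *neighbors* if they differ in one sign.

Let $P$ and $P'$ be the distributions of the full measurement record for two neighbors, and let $A=\int\sqrt{PP'}$. The Cauchy–Schwarz inequality gives $\int\min(P,P')\ge A^2/2$. If $A\ge1/2$ for all neighbors, then for uniformly random signs each selected coupling has mean squared error at least $s^2/C$. There are at least $n/C$ such couplings, and $\|\theta\|_2^2\le Cn$. Hence

$$
\sup_\theta\mathbb E\Delta^2\ge s^2/C. \tag{D1}
$$

If two evolutions satisfy $\|U-U'\|\le w$, their outputs on any purified input have overlap at least $1-w^2/2$. A measurement cannot reduce this overlap. Conditioning on earlier outcomes and inducting over the shots gives

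$$
A\ge1-\tfrac12\sup\sum_{k=1}^Nw_k^2, \tag{D2}
$$

where the supremum runs over the possible records.

**Part (a).** Start at the center of $\mathcal B_\delta$ and shift one Ising coupling per cell by $\pm s$. Then $w_k\le2st_k$, so $A\ge1-2s^2T_{\rm tot}^2$. Taking $s=\min\{\delta,1/(2T_{\rm tot})\}$ in Eq. (D1) proves the time bound.

For the shot bound, draw $\theta$ uniformly from the cube and fix a best choice of the protocol's classical randomness. The estimate takes at most $2^{nN}$ values. By Markov's inequality, balls of radius $C\epsilon\sqrt n$ around these values cover at least $3/4$ of the cube. In $2n$ dimensions, each ball covers a fraction at most $(C\epsilon)^{2n}$. Thus $2^{nN}(C\epsilon)^{2n}\ge3/4$.

**Part (b).** Start at the center of $\mathcal B_\delta$ and rotate the first spin of each cell about the $z$ axis by an angle $\pm s$. For small $s$ the result lies in the enlarged family. The adjacent junction acquires a coefficient $b_e=\pm2\delta\sin s$.

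Neighbors satisfy $H'=VHV^\dagger$ for a unitary $V$ with $\|V-1\|\le Cs$. Their evolutions therefore differ by at most $2Cs$ at all times. Taking $s$ to be a small constant times $N^{-1/2}$, Eqs. (D1) and (D2) give $\sup_\theta\mathbb E\Delta^2\ge1/(CN)$.

**Part (c).** In each cell, let $e$ be the middle one of the five bonds. Set $a_e=\pm s$ and keep the other four exchange couplings zero. Choose $c_{e-1}$ and $c_{e+1}$ within the cube so that they differ by at least $\delta$. The operator

$$
c_{e-1}D_{e-1}+c_eD_e+c_{e+1}D_{e+1}+a_eF_e
$$

splits into blocks of size at most two. In each block of size two, the diagonal entries differ by $|c_{e-1}\pm c_{e+1}|\ge\delta$. A rotation $V$ within these blocks, with $\|V-1\|\le Cs/\delta$, reverses the sign of $a_e$.

This rotation acts on the sites $e-1,\dots,e+2$ and commutes with $Z_{e-1}$ and $Z_{e+2}$. It therefore commutes with the rest of the Hamiltonian. Neighbors again satisfy $H'=VHV^\dagger$, and the argument of part (b) applies. ∎

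### D.2 Proof of Corollary 3

Choose a large $p$. Every ring with $n\ge p^2$ can be divided into cells of lengths $p$ and $p+1$. Greedily color the cells with five colors so that any three consecutive cells have distinct colors. Round the inner couplings to a finite, sufficiently fine net in $\mathcal C$.

Define a type by its color, its length and its rounded couplings. The list of all possible types is finite and independent of the ring. An arbitrarily small change of their couplings places them in the set covered by Theorem 1.

Resetting the junctions to their reference values changes the chain by a relative distance $O(p^{-1/2})$. If $p$ is large, the net fine and $\delta$ small, the whole cube $\mathcal B_\delta$ lies within relative distance $\eta$ of the original chain.

For the second cube, instead set five consecutive exchange couplings to zero in each cell of the original chain. This also costs a relative distance $O(p^{-1/2})$. Theorem 2(c) applies to a small cube centered at the resulting chain. ∎
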